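# Worst-Case Convergence Time of Geometry-Aware Best Response in Coverage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the updates that can precede equilibrium in the coverage game of Sinhmar, Srivastava and Leonard, where utility is the projection of evidence onto the dominant eigenspace of an action-coupling matrix. The event density is fixed, and agents switch one at a time to exact best responses. For $N$ agents and circulant coupling on $K\ge6$ sectors with dominant first harmonic, we prove that every sequence has $O(NK^{4/3}+K^2\log K)$ updates. We construct sequences with $\Omega(\min\{N^3,NK^{4/3}\})$ updates, so the worst case is $\Theta(NK^{4/3})$ when $N\ge K^{2/3}\log K$. The polynomial bound is fragile. For even $K$, an arbitrarily small perturbation of the coupling, with the same spectrum, admits a sequence exponentially long in $\min\{N,K\}$. With a suitable three-dimensional dominant eigenspace and initial profile, every order of play takes exponential time. Both exponential examples rely on exponentially small utility gains.

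## I. Introduction

A team can be slow to settle even when each member decides quickly. When one robot changes its sensing sector, it changes the evidence seen by the others, and they may switch in turn. The cost of coordination therefore depends on the number of switches as well as on the duration of each decision.

Sinhmar, Srivastava and Leonard [1] propose neuromorphic dynamics that select a best response to projected evidence. They show that their coverage game has an exact potential, so strict best-response updates terminate [2]. They also suggest designing non-circulant couplings with other dominant eigenspaces. The $K$-independent convergence rate stated in [1] comes from the internal dynamics of one agent. The number of updates is not estimated, and counting profiles up to relabeling gives only $\binom{N+K-1}{N}$.

Three lines of work bear on this number. First, best response converges in polynomial time in singleton and matroid congestion games [3], [4]. These results cover the coverage game without the projection, but the projection couples the loads of all sectors. Second, general local search and congestion games can take exponential time under every order of moves [5], [6], even with very sparse constraints [7]. Exponential examples are also known for planar 2-Opt and $k$-means [8], [9] and for opinion games [10]. We borrow their idea of resetting and rerunning a smaller gadget. Here the agents must be identical and interact through a projection of rank two or three. Third, quantized consensus is analyzed through the decay of a Lyapunov function [11], and the $s$-energy bounds total movement in averaging systems [12]. Our upper bound balances estimates of these two kinds. Our matching construction uses the odometer bookkeeping of sandpile models [13].

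Our **contributions** are the following.

1. On the circulant ring, we prove the bound $O(NK^{4/3}+K^2\log K)$ for every order of play. We know of no earlier bound for this game that is polynomial in both $N$ and $K$.
2. We construct an order of play that matches this bound when $N\ge K^{2/3}\log K$. In particular, no bound linear in $N$ can be independent of $K$.
3. For even $K$, we show that arbitrarily small isospectral perturbations of the coupling admit exponentially long sequences.
4. We construct a three-dimensional dominant eigenspace and an initial profile from which every order of play is exponentially long.

Section II formulates the problem. Section III treats the ring, Section IV treats other couplings, and Section V concludes.

## II. Problem Formulation

### A. Problem Setup

Each of $N$ agents chooses an action $a_i\in\mathbb Z_K$. Fix a probability vector $V$ on the actions and a congestion weight $\rho>0$. Let $A$ be a symmetric $K\times K$ matrix, and let $\Psi_A$ be the orthogonal projection onto the eigenspace of its largest eigenvalue. As in [1], evidence and utility are

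$$b_{ik}=V(k)-\rho\sum_{j\ne i}\mathbf 1[a_j=k],\qquad U_{ik}=[\Psi_Ab_i]_k .$$

In an *update*, one agent that is not playing a best response switches to one, with ties broken arbitrarily. Thus we take the decision mechanism of [1] to work exactly. Let $L_A(N)$ be the largest number of successive updates, over all $V$, $\rho$, initial profiles and orders of play. All implied constants are absolute unless they refer to a small perturbation parameter.

If $\Psi_A$ has rank $m$, then $[\Psi_A]_{ks}=\langle x_k,x_s\rangle/\lambda$ for vectors $x_k\in\mathbb R^m$ with

$$\sum_kx_kx_k^\top=\lambda I,\qquad\lambda>0.\tag{1}$$

Conversely, any family satisfying (1) defines a projection, which may serve as $A$. With $T=\rho^{-1}\sum_sV(s)x_s$,

$$U_{ik}=\frac\rho\lambda\langle x_k,w_i\rangle,\qquad w_i=T-\sum_{j\ne i}x_{a_j}.\tag{2}$$

If the origin is interior to the convex hull of the $x_k$, every target $T\in\mathbb R^m$ arises from some $V$ and $\rho$. Define the *residual* $e=T-\sum_ix_{a_i}$. By (2), a unilateral change improves the mover's utility exactly when it lowers

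$$\Phi=\tfrac12|e|^2-\tfrac12\sum_i|x_{a_i}|^2.\tag{3}$$

### B. Residual Dynamics on the Ring

**Assumption 1.** $K\ge6$, and $A$ is symmetric and circulant with the first Fourier plane as its dominant eigenspace.

Identify this plane with $\mathbb C$. Put $h=2\pi/K$, $\omega=\exp(\mathrm ih)$ and $\ell=|\omega-1|$. Then $x_k=\omega^k$ and $3h/\pi\le\ell\le\min\{h,1\}$. A different dominant mode $k_\star$ merely replaces $K$ by $K/\gcd(K,k_\star)$.

An update moves an agent from a root $u$ to a root $u'$ nearest to $w=e+u$. The new residual is $e'=w-u'$. With $r=|e|$ and $r'=|e'|$,

$$r^2-r'^2=2\langle w,u'-u\rangle>0,\qquad\angle(w,u')\le h/2.\tag{4}$$

The *length* of the update is $D=|u-u'|=|e'-e|$. It is *short* if $D=\ell$ and *long* otherwise.

A *cell* is the cone spanned by two adjacent roots. Every $v\in\mathbb C$ is uniquely $\sum_k\mu_v(k)x_k$ with $\mu_v\ge0$ supported on at most two adjacent actions. The sum $\|v\|=\sum_k\mu_v(k)$ lies between $|v|$ and $\frac65|v|$. Let $\mu(k)$ be the number of agents at $k$ plus $\mu_e(k)$. Then

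$$\sum_k\mu(k)x_k=T,\qquad\sum_k\mu(k)=N+\|e\|.\tag{5}$$

## III. Analysis of Best Response on the Ring

Assumption 1 holds throughout this section. A single update can make arbitrarily little progress, so we first describe how such updates can follow one another.

### A. Geometry of Slow Updates

**Lemma 1 (Long updates).** A long update satisfies

$$r-r'\ge\frac{|w|}{1+|w|}\,\frac{D^2}{4}.$$

If an update has $|w|\le1/26$, then the next update lowers $r$ by at least $\ell^2/24$.

*Proof.* Let $\angle(u,u')=2a\ge2h$, so $D=2\sin a$. The angle between $w$ and $u'-u$ is at most $\pi/2-a+h/2\le\pi/2-a/2$. Hence $\langle w,u'-u\rangle\ge|w|D^2/4$. The first claim follows from (4) and $r+r'\le2(1+|w|)$.

Now let $|w|\le1/26$, and let the next mover be at $v$. Some root $v'$ adjacent to $v$ is strictly better for it. A best response lowers $r^2$ at least as much as the move to $v'$, which lowers it by

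$$2Z+2\langle w,v'-v\rangle>0,\qquad Z=\langle v-u',v'-v\rangle .$$

If $v=u'$ or $v'=-u'$, the resulting residual $w-u'+v-v'$ equals $w-x_k$ for some $k$. This contradicts the optimality of $u'$. Thus $|v-u'|$ and $|v'+u'|$ are distances between distinct $2K$-th roots of unity. Each is at least $\ell/2$, and their sum is at least $2-\ell\ge1$. By the half-angle formulas,

$$|Z|=\tfrac\ell2\,|v-u'|\,|v'+u'|\ge\ell^2/8 .$$

Also $\langle u',v'-v\rangle=-Z-\ell^2/2$ and $\big|w/|w|-u'\big|\le\ell$. Therefore

$$|\langle w,v'-v\rangle|\le|w|\big(|Z|+\tfrac32\ell^2\big)\le13|w||Z|\le|Z|/2 .$$

It follows that $Z>0$ and that $r^2$ drops by at least $Z$. Both residuals have norm below $3/2$, which gives the second claim. ∎

An update can start only if $r>\ell/2$. After discarding the last update of a sequence, we may therefore define at every residual

$$\tilde r=\sqrt{r^2-\ell^2/4},\qquad\beta=\arcsin\frac{\ell}{2r},\qquad\text{so that}\quad\tilde r=\tfrac\ell2\cot\beta .$$

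Each update lowers $\tilde r$ at least as much as it lowers $r$. Set $\varepsilon=1/200$. An update is *fast* if it lowers $\tilde r$ by more than $\varepsilon\ell^2$, and *slow* otherwise. A *run* is a maximal block of consecutive short slow updates in the part of the sequence under consideration. A *junction* is a residual between two updates of a run.

**Lemma 2 (Runs have constant turning angle).** In a run, each step $e'-e$ is obtained from the preceding step by the same rotation, through an angle $\pm\kappa$ with $\kappa\in\frac h2\mathbb Z$. If the two updates at a junction each lower $\tilde r$ by at most $\theta\ell^2$, then at that junction

$$|2\beta-\kappa|\le4\theta h.\tag{6}$$

*Proof.* Consider a short update that lowers $\tilde r$ by $\theta\ell^2$, with $\theta\le\varepsilon$. The unit normals to $e'-e$ are $2K$-th roots of unity. For one of them, $\nu$, and a sign $s$,

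$$e=\nu\big(y-\mathrm is(p+\tfrac\ell2)\big),\qquad e'=\nu\big(y-\mathrm is(p-\tfrac\ell2)\big),\qquad y\ge0,\ p>0.\tag{7}$$

Then $\tilde r^2-\tilde r'^2=2p\ell$ and $\tilde r^2+\tilde r'^2=2(y^2+p^2)$. The first identity gives $p\le\theta\ell\tilde r$, and the second then gives $y\ge\tilde r/2$. Write

$$\arg(e/\nu)=-s(\beta+\sigma),\qquad\arg(e'/\nu)=s(\beta'-\sigma').$$

The identity $\tan\frac{a-b}2=\frac{\sin a-\sin b}{\cos a+\cos b}$ yields $\tan\frac\sigma2=\frac p{y+\tilde r}$ and $\tan\frac{\sigma'}2=\frac p{y+\tilde r'}$. Hence $0<\sigma,\sigma'\le4\theta h$.

At a junction between updates 1 and 2, the argument of $\nu_2/\nu_1$ is

$$s_1(\beta-\sigma_1')+s_2(\beta+\sigma_2)\in\tfrac h2\mathbb Z .$$

Opposite signs are impossible, since $0<\sigma_1'+\sigma_2<h/2$. So the step turns through $s_1\kappa$, where $\kappa=2\beta+\sigma_2-\sigma_1'\in\frac h2\mathbb Z$. This proves (6).

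Between consecutive junctions, $\beta$ changes by at most $2\varepsilon\ell$. Thus $\kappa$ changes by at most $12\varepsilon h<h/2$, and so it is constant. ∎

### B. Small Residuals

**Lemma 3.** At most $O(K^2\log K)$ updates start with $r\le16$.

*Proof.* There are $O(K^2)$ fast updates. By Lemma 1, a long slow update has $|w|\le1/26$, and the next update, if any, is fast. Hence there are $O(K^2)$ long slow updates and $O(K^2)$ runs, and any two runs are separated by a fast update. It remains to count junctions.

Since $\ell/16\le2\beta\le\pi$, inequality (6) with $\theta=\varepsilon$ gives $\kappa=jh/2$ with $1\le j\le K$. Any $2K$ consecutive steps of a run would sum to zero. So each run has fewer than $2K$ updates.

For $\theta\le2\varepsilon$, let $E_\theta$ be the set of values of $\tilde r$ for which $|2\beta-jh/2|\le4\theta h$ for some $1\le j\le K$. It is a union of $K$ intervals. On the $j$-th interval $\beta\ge jh/5$, so $|d\tilde r/d\beta|=O(1/(j^2h))$. The total length of the intervals is therefore $O(\sum_j\theta/j^2)=O(\theta)$.

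Define the weight of a junction as the combined drop in $\tilde r$ over its two updates, divided by $\ell^2$. Junctions with weight in $(\theta/2,\theta]$ have $\tilde r\in E_\theta$. Among any three of them, the first and last differ in $\tilde r$ by more than $\theta\ell^2/2$. There are thus $O(K^2)$ of them.

Apply this with $\theta=2\varepsilon,\varepsilon,\varepsilon/2,\dots$, stopping at the first value $\theta_*\le1/K$. This accounts for $O(K^2\log K)$ junctions. The remaining junctions have $\tilde r\in E_{\theta_*}$. Distinct runs are separated by $\varepsilon\ell^2$ in $\tilde r$, so only $O(K+\theta_*K^2)=O(K)$ runs meet $E_{\theta_*}$. They contain $O(K^2)$ junctions. ∎

### C. Large Residuals

Write $u\times v=\operatorname{Im}(\bar uv)$. For large residuals we use two measures of progress. They are essentially the perimeter and the area of the zonogon generated by $e$ and the agents' roots.

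**Lemma 4.** Let $R\ge16$. The number of updates that start with $R<r\le2R$ is

$$O\big(\min\{RK^2,\;KN^{3/2}R^{-1/2}\}\big)\ \text{ if }R\le N,\qquad O(NK)\ \text{ if }R>N.$$

*Proof.* These updates are consecutive. Superscripts 0 and 1 denote the state before and after them. Throughout, $r\ge14$ and $|w|\ge13$. By Lemma 1 every long update is fast. Since $\tilde r\ge r/2$, every fast update, long or short, satisfies

$$r-r'\ge\varepsilon D^2/2.\tag{8}$$

Let $\mathcal L$ be the total length of the fast updates, and let $Q=\min\{R,N\}$. Then $|e^0-e^1|\le4Q$, and (8) gives

$$\mathcal L=O(RK).\tag{9}$$

*Step 1: there are $O(K(\mathcal L+Q))$ updates.* Let $f(e)$ be the distance from $e$ to the union of the lines $\mathbb R\nu$ with $\nu^{2K}=1$. Here $\beta\le h/16$, so (6) gives $\kappa=0$.

In a slow update $\beta+\sigma<h/4$. By (7), $f(e)=p+\ell/2$ and $f(e')\le|p-\ell/2|$, so $f$ decreases. If the run continues, its next update has the same $\nu$ and $s$, with parameter $p-\ell>0$. In that case $f$ has decreased by at least $\ell$.

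A fast update raises $f$ by at most its length, and $f(e^0)-f(e^1)\le4Q$. There are at most $\mathcal L/\ell$ fast updates and at most $\mathcal L/\ell+1$ runs. This proves the claim.

*Step 2: an area potential.* For a unit vector $x$, put

$$[x,v]=\sum_k\mu_v(k)\,|x\times x_k|\ \ge\ |x\times v|.$$

As a function of $v$, this is linear on each cell. It is convex across the ray through $x_k$, because $x_{k-1}+x_{k+1}=2\cos h\,x_k$. It is therefore convex and subadditive.

By (4), $w$ lies in a cell bounded by $u'$, and its coefficient on $u'$ is at least $|w|/2\ge1$. So $e'=w-u'$ lies in the same cell. Consequently $[u',e']=|u'\times e'|$, and

$$[x,u']+[x,e']=[x,w]\le[x,u]+[x,e].\tag{10}$$

Define

$$G=\sum_{i<j}|x_{a_i}\times x_{a_j}|+\sum_i[x_{a_i},e].$$

Let $\phi=\angle(u,w)$, $\phi'=\angle(u',w)$ and $\psi=(\phi+\phi')/2$. Apply (10) at the root of each other agent. An update then lowers $G$ by at least

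$$|u\times w|-|u'\times w|=|w|(\sin\phi-\sin\phi')=\tfrac12(r^2-r'^2)\cot\psi .$$

We have $\psi\le\angle(u,u')\le2D$ and $0<\psi\le7\pi/12$. On this interval $\cot\psi\ge1/\psi-1$. Summing over all updates and using (8),

$$G^0-G^1+\tfrac12\big((r^0)^2-(r^1)^2\big)\ \ge\ \sum_{\text{fast}}\frac{r^2-r'^2}{4D}\ \ge\ \frac{\varepsilon R}{8}\,\mathcal L .$$

Hence

$$\mathcal L=O\big(Q+\max\{G^0-G^1,0\}/R\big).\tag{11}$$

If $R>N$, then $0\le G=O(NR)$, and Step 1 finishes the proof.

*Step 3: the loss of area when $R\le N$.* On the unit circle define $H(x)=\sum_k\mu(k)|x\times x_k|$. By (10), $H^0-H^1\ge0$. Each of $\mu^0,\mu^1$ has total mass at most $4N$. Thus $H^0-H^1$ is bounded by $8N$ and is $8N$-Lipschitz in arc length. By (5), its integral is $4(\|e^0\|-\|e^1\|)\le10R$.

If its maximum is $H_*$, its graph lies above a triangle of area $H_*^2/(8N)$. So $H_*\le9\sqrt{NR}$.

Finally, $\sum_k\mu(k)H(x_k)=2G+O(R^2)$, where the error is the interaction of $\mu_e$ with itself. By symmetry of the kernel,

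$$2(G^0-G^1)=\sum_k(\mu^0+\mu^1)(k)\,(H^0-H^1)(x_k)+O(R^2)=O(N^{3/2}R^{1/2}).$$

Combine this with (9), (11) and Step 1. ∎

**Proposition 1 (Upper bound).** Under Assumption 1,

$$L_A(N)=O(NK^{4/3}+K^2\log K).$$

*Proof.* Apply Lemma 4 with $R=16,32,64,\dots$. The norm $r$ varies by at most $2N$, so at most three ranges with $R>N$ occur. For $R\le N$, the two bounds agree at $R=NK^{-2/3}$, where both equal $NK^{4/3}$. Their minimum decays geometrically on either side. Lemma 3 covers the remaining updates. ∎

### D. A Matching Lower Bound

We sweep the direction of the residual back and forth across a populated arc. The difficulty is to keep every sector supplied with agents.

**Proposition 2 (Lower bound).** Under Assumption 1,

$$L_A(N)=\Omega(\min\{N^3,NK^{4/3}\}).$$

Hence $L_A(N)=\Theta(NK^{4/3})$ whenever $N\ge K^{2/3}\log K$.

*Proof.* Let $J=\lfloor c\min\{N,K^{2/3}\}\rfloor$ for a small absolute constant $c$. If $J<2$, it suffices to produce $N$ updates: start all agents at $x_1$ and take $T$ large and positive.

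Otherwise, put $R=\lfloor N/(336(2J+1))\rfloor$ and $B=21R$. For small $c$, the angles $h$ and $Jh$ are small and $R\ge16$. Place $16B$ agents in each sector $|k|\le J$. Any remaining agents are never called. Choose $T$ so that initially $e=2R$.

Assume for now that $|e|\ge R$ and that every sector we call on is occupied. Say that $e$ is *at $k$* if $|\arg e-kh|\le h/4$. We use two operations, each starting with $e$ at $k$.

- *Transit to $k+1$.* Call agents from sector $k+2$ until $\arg e\ge(k+\frac34)h$. Each sees $\arg w\in[(k-\frac14)h,(k+1)h]$, so it moves to $k$ or $k+1$. The step has length between $\ell$ and $2h$, and direction within $2h$ of $\mathrm ie$. It increases $\arg e$ by between $h/(4R)$ and $4h/R$. The transit therefore takes between $R/8$ and $5R$ updates and leaves $e$ at $k+1$. Transits to $k-1$ are symmetric.
- *Top-up at $k$.* Call an agent from $k-1$ if $\arg e\ge kh$, and from $k+1$ otherwise. It moves to $k$, and $e$ remains at $k$.

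Define $(\Lambda\chi)(k)=\chi(k-1)+\chi(k+1)-2\cos h\,\chi(k)$. We maintain a function $\chi$, initially zero, with

$$\mu=\mu^0-\Lambda\chi .$$

A transit to $k+1$ changes $\mu$ only on $\{k-1,\dots,k+2\}$. Increase $\chi(k)$ by the decrease in $\mu(k-1)$, and $\chi(k+1)$ by the decrease in $\mu(k+2)$. The identity then also holds at $k$ and $k+1$, by (5) and the linear independence of $x_k,x_{k+1}$. So a full or partial transit changes $\chi$ only at its two endpoints, by at most $5R$ each.

In the same way, a top-up changes only $\chi(k)$. It raises $\chi(k)$ by an amount in $[0,1]$, because the source sector loses one agent and gains between zero and one unit of $\mu_e$.

Let $P(k)=\max\{J-|k|,0\}^2$. For $t=1,\dots,\lfloor J^2/4\rfloor$, round $t$ moves $e$ from $0$ to the right end of $I_t=\{k:P(k)\ge t\}$, then to its left end, then back to $0$. On each arrival at a sector $k$, perform top-ups while $\chi(k)<Bt$. This loop ends because every update lowers $\Phi$.

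A sector is an endpoint of at most four transits per round. By induction on $t$, we have $|\chi-Bt|\le B$ on $I_t$ at the end of round $t$. At all times during that round, and for all $k$,

$$\big|\chi(k)-B\min\{t,P(k)\}\big|\le3B.\tag{12}$$

We now justify our two assumptions by induction on updates. The second differences of $\min\{t,P\}$ are at most 2, and $2-2\cos h=\ell^2$. For small $c$, (12) gives

$$\Lambda\chi\le14B+\ell^2B(J^2+3)\le15B .$$

Each sector $|k|\le J$ therefore holds at least $B-\|e\|\ge B-3R>0$ agents. Moreover, by (5) and $J\le cK^{2/3}$,

$$\|e\|=2R-\ell^2\sum_k\chi(k)\ge2R-\ell^2B(2J+1)(J^2+3)\ge\tfrac32R .$$

So $|e|\ge R$, and both assumptions hold at the next update.

There are $\Omega(J^3)$ transits, and hence $\Omega(RJ^3)=\Omega(NJ^2)$ updates. ∎

## IV. Coverage Games Beyond the Circulant Ring

### A. Arbitrarily Small Perturbations

Lemma 3 used the fact that the steps of a run close up exactly. A small failure of closure is enough to store a binary counter.

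**Proposition 3 (Exponential sequences near the ring).** Let $A$ satisfy Assumption 1. Let $n\ge1$ and $N\ge6n$, and let $K\ge8n+4$ be even. There are orthogonal matrices $O$ arbitrarily close to $I$ with

$$L_{OAO^\top}(N)\ge2^n .$$

*Proof.* Put $p_j=\omega^{2j}/(1+\omega)$ for $0\le j\le2n$, so that $p_j-p_{j-1}=\omega^{2j-1}-\omega^{2j-2}$. Write $\bar k=k+K/2$. For $1\le j\le2n$, *link $j$* has three agents:

- Two *carriers* use actions $2j-2$ and $2j-1$, and start one at each.
- One *pump* is either *charged*, at $\overline{2j-2}$, or *empty*, at $\overline{2j-1}$. It starts charged.

Other agents are never called.

In the unperturbed game, the residual moves from $p_{j-1}$ to $p_j$ when a carrier moves from $2j-1$ to $2j-2$, or when the pump empties. Reversing either move takes it back. In these moves,

$$w=\omega^{2j-2}\,\frac{1+\omega+\omega^2}{1+\omega}\ \text{ for a carrier},\qquad w=-\frac{\omega^{2j-1}}{1+\omega}\ \text{ for the pump}.$$

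Each vector is nonzero and bisects the mover's two actions, so these actions tie and beat all others. After a sufficiently small perturbation, any such move that lowers $\Phi$ is therefore a best-response update.

*The perturbation.* Let $g=p_{2n}/|p_{2n}|$ and $q_j=\langle p_j,g\rangle\in[-1,1]$. Since $4nh<\pi$, we have $\gamma=\min_j(q_j-q_{j-1})>0$. Fix $M>\max\{3,6/\gamma\}$.

For $1\le l\le n$, links $n+1-l$ and $n+l$ form *level $l$*. Set $\varphi_{n+1-l}=M^l$ and $\varphi_{n+l}=-M^l$. For link $j$ at level $l$, add $\eta\xi_j$ to the vector of the charged action and $\eta\xi_j'$ to that of the empty action, where $\eta>0$ and

$$\xi_j'-\xi_j=\varphi_jg,\qquad\langle\omega^{2j-2},\xi_j\rangle-\langle\omega^{2j-1},\xi_j'\rangle=2M^l .$$

These equations are solvable, since a common shift of $\xi_j$ and $\xi_j'$ adjusts the second freely.

Actions $4n$ and $4n+1$ belong to no link. Let $Y_\eta=\frac K2I-\sum_{k\ne4n,4n+1}x_kx_k^\top$, which is positive definite for small $\eta$. Multiplying these two vectors by $Y_\eta^{1/2}Y_0^{-1/2}$ restores (1). The resulting projection tends to $\Psi_A$ as $\eta\to0$. It thus equals $O\Psi_AO^\top=\Psi_{OAO^\top}$ for orthogonal matrices $O\to I$.

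Choose $T$ so that initially $e=p_0-\eta g$. Along the moves above,

$$e=p_j-\eta Fg,\qquad F=1+\sum_{\text{empty pumps }k}\varphi_k .$$

Call $j$ the *position*. By (3), $\Phi=\text{const}+\eta\Phi_1+O(\eta^2)$, where

$$\Phi_1=-Fq_j+\sum_{\text{charged pumps}}2M^{\text{level}} .$$

There are finitely many profiles, so it suffices to find $2^n$ moves that each lower $\Phi_1$.

*The counter.* Suppose that the position is at most $n$ and that the two pumps of each level are in the same state. Then $F=1$. Let $l$ be the lowest charged level, and proceed as follows.

1. Carriers advance the position to $n+l-1$.
2. Pump $n+l$ empties, and a carrier returns the position to $n+l-1$. Now $F=1-M^l$.
3. Pumps $n+l-1,\dots,n+2-l$ recharge in turn. The position becomes $n+1-l$, and again $F=1-M^l$.
4. A carrier moves the position to $n-l$. Pump $n+1-l$ then empties, restoring $F=1$.

Carriers raise the position only when $F>0$ and lower it only when $F<0$, so their moves lower $\Phi_1$. Emptying a pump of level $l$ raises $-Fq_j$ by at most $M^l$ and removes $2M^l$ from the sum. Throughout step 3,

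$$F\le1-M^l+\sum_{k=1}^{l-1}M^k\le-M^l/2 .$$

Each recharge therefore changes $\Phi_1$ by at most $-\gamma M^l/2+3M^{l-1}<0$.

The required carrier is always available. The net number of forward crossings of a link is 0 or 1, and so is the pump's share. The carriers' share thus stays in $\{-1,0,1\}$, which their initial placement allows.

The procedure empties level $l$ and charges all lower levels. It decrements an $n$-bit counter, so it can be performed $2^n-1$ times. Each decrement takes at least four updates. ∎

### B. Every Order of Play

Propositions 2 and 3 choose the order of play. With one more dimension, no choice of order avoids exponential time.

**Proposition 4.** For every $n\ge1$ there is a coverage game with $N=2n$, $K=11n+3$ and a three-dimensional dominant eigenspace, together with an initial profile, such that every sequence of updates that reaches a Nash equilibrium has length at least $2^n$.

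*Proof.* We first build an auxiliary game in which agents have private options. Consider these points:

| $j$ | $-1$ | $1$ | $3$ | $5$ | $7$ | $9$ |
|---|---|---|---|---|---|---|
| $z_j$ | $(-8,-6)$ | $(2,-1)$ | $(3,-1)$ | $(5,-2)$ | $(6,-2)$ | $(12,-5)$ |

| $j$ | $0$ | $2$ | $4$ | $6$ | $8$ |
|---|---|---|---|---|---|
| $z_j$ | $(0,0)$ | $(-1,1)$ | $(-3,1)$ | $(-4,2)$ | $(-6,2)$ |

Let $s_j=z_j-z_{j-2}$. The odd steps are $(10,5),(1,0),(2,-1),(1,0),(6,-3)$, and the even steps alternate between $(-1,1)$ and $(-2,0)$. Every odd step has inner product at most $-1$ with every even step.

Let $\Pi$ swap the two coordinates, and let $M$ be large. Each level $l=1,\dots,n$ has an odd agent and an even agent. Their options are the vectors $z_j^l=M^l\Pi^lz_j$ with $j$ of the corresponding parity. The utility of an option is $\pi_j^l-\langle z_j^l,S\rangle$, where $S$ is the sum of all other agents' vectors. Set $\pi_{-1}^l=\pi_0^l=0$ and

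$$\pi_j^l-\pi_{j-2}^l=M^{2l}\langle s_j,z_{j-1}\rangle+M^{2l-1}\vartheta_j .$$

For $l\ge2$, take $\vartheta_3=\vartheta_7=-11/2$, $\vartheta_5=-11$ and $\vartheta_9=-33$. In all other cases take $\vartheta_j=1000$.

A level is at *stage $j$* if its agents use indices $j-1$ and $j$. It is *free* if the vectors of all higher levels sum to zero. Level $n$ is always free.

*Best responses.* Let level $l$ be free. Let $Z$ be the sum of the two unscaled points chosen at level $l-1$, with $Z=0$ if $l=1$. An agent whose partner uses index $k$ prefers $j$ to $j-2$ exactly when

$$M\langle s_j,z_k-z_{j-1}\rangle+\langle\Pi s_j,Z\rangle+O(1/M)<\vartheta_j .$$

This holds if $k>j-1$ and fails if $k<j-1$. Call the case $k=j-1$ *test $j$*. The best response to an index $0\le k\le8$ is thus $k+1$ if test $k+1$ passes, and $k-1$ otherwise. The best responses to $-1$ and $9$ are $0$ and $8$.

So a free level at stage $j$ can change only to stage $j+1$, if test $j+1$ passes, or to stage $j-1$, if test $j$ fails. At level 1 all tests pass. At higher levels, the tables give the following.

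- Tests 1, 2, 4, 6 and 8 always pass.
- Tests 3 and 7 pass exactly when level $l-1$ is at stage 0. The second coordinate of $Z$ is then $-6$, and otherwise it is at least $-5$.
- Tests 5 and 9 pass exactly when the odd agent of level $l-1$ uses index 9. Then $\langle(-1,2),Z\rangle\le-12$, and otherwise it is at least $-10$.

At stages 4 and 8, the two points of a free level $l$ sum to zero, so level $l-1$ is also free. At stages 2, 3, 6 and 7, they sum to $(c,0)$ with $c\in\{1,2\}$. Option $j$ at level $l-1$ then has utility $-cM^{2l-1}(z_j)_2+O(M^{2l-2})$. Its agents' unique best responses are $-1$ and $0$, and we say that level $l-1$ is *held*.

*In equilibrium, every free level is at stage 9.* We use induction on $l$. Mutual best responses have adjacent indices, so the level is at some stage $j$. If $j<9$, test $j+1$ fails. Hence $l\ge2$ and $j\in\{2,4,6,8\}$. For $j\in\{2,6\}$, level $l-1$ is held and so is at stage 0. For $j\in\{4,8\}$, it is free and so is at stage 9. In either case the test passes, a contradiction.

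*While level $l$ stays free, its passage from stage 0 to stage 9 spans at least $2^l$ updates of the game.* This is clear for $l=1$. For $l\ge2$, consider its first move from stage 4 to 5, and its last move from 2 to 3 before that. In between, it stays at stage 3 and then at stage 4, since test 4 always passes.

At the earlier move, level $l-1$ is at stage 0. It is held there during stage 3. It is free during stage 4 and reaches stage 9 before the later move. By induction, this takes at least $2^{l-1}$ updates. Stages 6 through 9 give a second, disjoint interval of the same kind.

Starting every level at stage 0 therefore forces at least $2^n$ updates. Only strict preferences were used, so we may perturb the payoffs $\pi_j^l$ to remove all ties.

*Embedding in a coverage game.* Let $v=(0,0,1)$. Choose rotations $O_i$ of $\mathbb R^3$ near the identity, one per agent, with distinct images $O_iv$. For each option of agent $i$, with vector $z$ and payoff $\pi$, create the action

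$$x=O_i(\delta z,\,1+\delta^2\pi).$$

All agents may use all $11n$ actions. Put $T=\sum_iO_iv$.

Suppose that each agent $j$ uses one of its own options, $z^{(j)}$. Up to a term independent of agent $i$'s choice, its own options have

$$\langle x,w_i\rangle=\delta^2\Big(\pi-\sum_{j\ne i}\big\langle O_i(z,0),O_j(z^{(j)},0)\big\rangle\Big)+O(\delta^3).$$

Take the rotations close enough to the identity, and then take $\delta$ small. The ranking of these options is then that of the auxiliary game. Their full values are $1+O(\delta)$, while the options of another agent $j$ have value $\langle O_jv,O_iv\rangle+O(\delta)$, which is smaller. So best responses reproduce the auxiliary game.

It remains to enforce (1). Let $X=\sum xx^\top$, summed over these actions. Choose an orthonormal basis $f_1,f_2,f_3$ with $\langle f_a,v\rangle=-1/\sqrt3$. For large $\lambda$, add the three actions $(\lambda I-X)^{1/2}f_a$. Then (1) holds.

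The directions of the new actions tend to the $f_a$, so they have negative utility and are never chosen. Together with any one of the earlier actions, they have the origin in the interior of their convex hull. Hence $T$ arises from some $V$ and $\rho$. ∎

**Remark 1.** The exact potential $-(\rho/\lambda)\Phi$ varies by at most $2N+\rho N^2$, since the entries of $\Psi_A$ lie in $[-1,1]$. At most $(2N+\rho N^2)/\tau$ updates can therefore gain $\tau$ or more. The exponential sequences necessarily contain exponentially small gains. A rule that switches only for gains above a fixed margin avoids them, but it guarantees only an approximate equilibrium.

## V. Conclusion

On the circulant ring, exact best response takes $\Theta(NK^{4/3})$ updates in the worst case when $N\ge K^{2/3}\log K$. For even $K$, no polynomial bound extends to all nearby couplings with the same spectrum. For general three-dimensional dominant eigenspaces, no order of play guarantees polynomial time. A general polynomial guarantee for the coupling design proposed in [1] therefore needs some departure from exact one-at-a-time best response, such as a switching margin.

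We leave open the sharp order on the ring for $N<K^{2/3}\log K$, and whether Proposition 4 holds in dimension two.
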